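# The minimax rate of bandwidth selection in local polynomial expectile regression

Claude

*Autonomous unpublished manuscript*

**Abstract**
This paper determines how accurately the asymptotically optimal bandwidth of a local polynomial expectile regression estimator can be learned from data. The fit has degree $p$, the expectile curve has Hölder smoothness $s\ge p+2$, and the conditional distribution function has Hölder smoothness $\rho\in(0,2]$ in the response. Responses are sub-Gaussian, and the design density and conditional law are Lipschitz in the covariate. Over sufficiently large classes of this kind, and at every level $\omega\ne1/2$, the minimax relative error has exact order
$$n^{-1/2}+n^{-\frac{4(s-p-1)}{4s+1}}+\Big\{n^{-\frac{s}{2s+1}}(\log n)^{-\frac{s+1}{2s+1}}\Big\}^{\rho}.$$
The last term comes from the mapping between expectiles and quantiles, and is absent for the mean. Hence, if the conditional density is only known to be bounded, no bandwidth selector for $\omega\neq 1/2$ is uniformly root-$n$ consistent, however large $s$ is.

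**Keywords** Bandwidth selection · Expectile regression · Local polynomial fitting · Minimax lower bound · Nonsmooth functional

## 1 Introduction

Regression expectiles, introduced by Newey and Powell (1987), describe how a covariate $X$ affects the whole distribution of a response $Y$. They are indexed by a level $\omega\in(0,1)$, and $\omega=1/2$ gives the conditional mean. Yao and Tong (1996) estimated them by local linear fitting. Schnabel and Eilers (2009) chose the amount of smoothing by asymmetric cross-validation.

Adam and Gijbels (2022) treated local polynomials of any degree. They derived an asymptotically optimal bandwidth $h_{\rm opt}$ and proposed several rules of thumb for it. These rules approached $h_{\rm opt}$ rather slowly in simulations, and the authors suggested looking for selectors with better rates. We ask how far such improvements can go.

For densities and conditional means this question is classical. Hall and Marron (1991) and Fan and Marron (1992) proved lower bounds for bandwidth selectors. Root-$n$ selectors for regression were given by Härdle et al. (1992) and, for heteroscedastic data, by Neumann (1995). The difficulty in these problems is an integrated squared derivative, which is root-$n$ estimable once the curve is smooth enough (Bickel and Ritov 1988; Donoho and Nussbaum 1990). We know of no corresponding results for $\omega\ne1/2$.

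At those levels there is a second difficulty. The optimal bandwidth involves the conditional probability that $Y$ falls below the expectile curve, and this is a nonsmooth functional of the curve. The closest earlier work concerns the $L_1$ norm of a function observed in Gaussian noise. For Hölder balls, Lepski et al. (1999) obtained the upper bound $(n\log n)^{-s/(2s+1)}$ and a lower bound that is smaller by a logarithmic factor. Han et al. (2020) showed that this upper bound is the exact order on Besov balls with a finite integrability index. We use the polynomial approximation and moment matching methods of these papers and of Cai and Low (2011).

Under Assumptions (B1)–(B4) below, we establish (i) a lower bound for all bandwidth selectors, and (ii) a selector attaining it, including the power of $\log n$. For bounded conditional densities the new term in the rate is *smaller* than $(n\log n)^{-s/(2s+1)}$, so the known upper bound does not suffice even in the Gaussian analogue. The gain comes from estimating powers of a function at several resolutions simultaneously.

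Section 2 gives the setting, Sect. 3 the selector and Sect. 4 the results. Section 5 contains a consequence for the $L_1$ norm and some concluding comments. The main proofs are in the Appendix.

## 2 Expectiles and the optimal bandwidth

### 2.1 The target

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in[0,1]\times\mathbb R$, with design density $f_X$ and conditional distribution function $F(y|x)$. Fix $\omega\in(0,1)$ and put
$$L(y)=|\omega-\mathbb 1\{y\le0\}|\,y .$$
The expectile curve $\tau=\tau_\omega$ solves $\mathrm E[L(Y-\tau(x))|X=x]=0$. The corresponding quantile level is $\alpha(x)=F(\tau(x)|x)$. Define
$$V(x)=f_X(x)\,\mathrm E[L^2(Y-\tau(x))|X=x],\qquad G(x)=f_X(x)\{\omega+(1-2\omega)\alpha(x)\}.$$

Consider estimating $\tau^{(j)}$ by a local polynomial of degree $p>j$ with a symmetric kernel $K$, where $p-j$ is odd. Write $q=p+1$. Let $k\ge0$ be a fixed, nonzero, infinitely differentiable weight function with compact support in $(0,1)$. The optimal bandwidth of Adam and Gijbels (2022, equation (22)) is
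$$h_{\rm opt}=C_{p,j}(K)\Big(\frac{I}{nJ}\Big)^{1/(2p+3)},\qquad I=\int k\,\frac{V}{G^2},\qquad J=\int k\,(\tau^{(q)})^2,\tag{1}$$
where $C_{p,j}(K)$ is known. It minimizes the approximate mean integrated square error (AMISE). The level $\alpha(x)$ drops out of (1) exactly when $\omega=1/2$.

### 2.2 Assumptions

For $s>0$, let $m$ be the largest integer less than $s$, and put
$$\|u\|_s=\max_{i\le m}\|u^{(i)}\|_\infty+\sup_{x\ne x'}\frac{|u^{(m)}(x)-u^{(m)}(x')|}{|x-x'|^{s-m}}.$$
Fix $s\ge p+2$, $\rho\in(0,2]$ and $M>1$. Let $\mathcal P=\mathcal P(s,\rho,M)$ consist of the distributions that satisfy the following conditions for all $x,x'\in[0,1]$.

- **(B1)** $1/M\le f_X(x)\le M$ and $|f_X(x)-f_X(x')|\le M|x-x'|$.
- **(B2)** $\|\tau\|_s\le M$ and $J\ge1/M$.
- **(B3)** $\mathrm E[\exp(Y^2/M)|X=x]\le M$ and $\int(1+y^2)\,|F(\mathrm dy|x)-F(\mathrm dy|x')|\le M|x-x'|$.
- **(B4)** $\|F(\cdot|x)\|_\rho\le M$.

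For $\rho=1$, Assumption (B4) says that the conditional density is bounded. It implies, for every $\rho$, that $V$ is bounded away from zero. Thus $I$ and $J$ lie in a known compact subinterval of $(0,\infty)$.

Constants, including those implied by $\lesssim$ and $\asymp$, depend only on $\omega,p,j,k,s,\rho$ and $M$. Throughout,
$$a=\Big(\frac{\log n}{n}\Big)^{s/(2s+1)},\qquad \ell=\frac1{\lceil a^{-1/s}\rceil},\qquad H=n^{-2/(4s+1)}.$$
Then $\ell^s\asymp a$ and $\log n\lesssim n\ell a^2\le\log n$.

## 3 A data-driven bandwidth selector

Take three disjoint subsamples of size $n'=\lfloor n/3\rfloor$. Denote averages over them by $\mathbb P_1,\mathbb P_2,\mathbb P_3$.

### 3.1 Pilot estimators

Partition $[0,1]$ into intervals of length $\ell$. On each interval, fit a polynomial of degree less than $s$ to the first subsample by minimizing the expectile loss $yL(y)$. Fix a finite subset of $\{u:\|u\|_s\le M\}$ that is an $a$-net for the supremum norm. Let $\tilde\tau$ be its element closest to the fit.

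Next, use equal bins of length $\asymp n^{-1/3}$. For $x$ in a bin $B$, set
$$\tilde V(x)=|B|^{-1}\,\mathbb P_1\big[\mathbb 1\{X\in B\}L^2(Y-\tilde\tau(x))\big].$$
Define $\tilde U$ and $\tilde G$ in the same way, replacing $L^2(y)$ by $(L^2)'(y)$ and by $\omega+(1-2\omega)\mathbb 1\{y\le0\}$, respectively. Truncate $\tilde G$ from below at $\min(\omega,1-\omega)/M$.

The pilot error $\Delta=\tau-\tilde\tau$ will be estimated from the pseudo-response
$$Z=L(Y-\tilde\tau(X))/\tilde G(X).$$

### 3.2 Powers of the pilot error

Let $\Pi_d$ be the orthogonal projection of $L_2[0,1]$ onto piecewise polynomials of degree less than $s$ on intervals of length $2^{-d}\ell$. Put $P_0=\Pi_0$ and $P_d=\Pi_d-\Pi_{d-1}$. We use the same symbols for the integral kernels.

Let $A=C_0a$ and $\nu=2\lfloor c_0\log n\rfloor$, with $C_0$ large and $c_0\le 1/2$ small. Take $\nu$ disjoint blocks of size $\lfloor n'/\nu\rfloor$ from the second subsample. Let $\hat t_d^{(u)}(x)$ be the average of $P_d(x,X)Z/A$ over block $u$. For $2\le m\le\nu$, estimate $(\Delta(x)/A)^m$ by
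$$\hat T_m(x)=\sum_{\substack{d_1,\dots,d_m\ge0\\ d_1+\dots+d_m\le2\nu}}\ \prod_{u=1}^m\hat t^{(u)}_{d_u}(x).\tag{2}$$
For the first two powers use $\hat T_0=1$ and
$$\hat T_1(x)=\mathbb P_2[\Pi_{d^*}(x,X)Z]/A,\qquad d^*=2\nu+\lceil(\rho-1)_+s^{-1}\log_2(1/A)\rceil .$$

The constraint on the *sum* of the resolution levels in (2) is the key step. It keeps the bias exponentially small in $\nu$, while the variance grows only exponentially in $\nu$. Hyperbolic truncations of this type were used for expansions of fixed order by Robins et al. (2008). Here the order grows like $\log n$. Products over independent blocks are also used by Koltchinskii and Li (2023).

### 3.3 The selector

For a bounded function on $[-1,1]$, let $\mathcal V$ denote the average of its Chebyshev partial sums of orders $\nu/2,\dots,\nu-1$. This is the de la Vallée Poussin operator. Put $W=(Y-\tilde\tau(X))/A$, and define coefficients $c_m(W)$ by
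$$\mathcal V[\mathbb 1\{W\le\cdot\,\}](t)=\sum_{m=0}^\nu c_m(W)t^m .$$

STEP 1. With $w_1=k/\tilde G^2$ and $w_2=2k\tilde V/\tilde G^3$, estimate $\psi=\mathrm E[w_2(X)\alpha(X)]$ by
$$\hat\psi=\mathbb P_3\Big[w_2(X)\sum_{m=0}^\nu c_m(W)\hat T_m(X)\Big].$$

STEP 2. Compute
$$\hat I=2\int k\frac{\tilde V}{\tilde G^2}+\mathbb P_3\Big[w_1(X)\{L^2(Y-\tilde\tau(X))-\tilde U(X)Z\}-\omega w_2(X)\Big]-(1-2\omega)\hat\psi .$$

STEP 3. Take a smooth, even, compactly supported kernel $\chi_0$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Form the twicing kernel $\chi=2\chi_0-\chi_0*\chi_0$ (see Newey et al. 2004), and write $\chi_H=\chi(\cdot/H)/H$. Compute
$$\hat g_u(x)=\tilde\tau^{(q)}(x)+\mathbb P_u[\chi_H^{(q)}(x-X)Z]\quad(u=2,3),\qquad \hat J=\int k\,\hat g_2\hat g_3 .$$

STEP 4. Truncate $\hat I$ and $\hat J$ to the known compact interval containing $I$ and $J$. Substitute them in (1) to obtain $\hat h$.

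## 4 Asymptotic results

Put
$$r_n=n^{-1/2}+n^{-4(s-p-1)/(4s+1)}+\mathbb 1\{\omega\ne1/2\}\Big(\frac a{\log n}\Big)^\rho .$$

**Theorem 1** (Lower bound) *Let $s\ge p+2$ and $\rho\in(0,2]$, and let $M$ be sufficiently large. There is $c>0$ such that, for all large $n$, every bandwidth selector $\check h$ satisfies*
$$\sup_{P\in\mathcal P}P\Big(\Big|\frac{\check h}{h_{\rm opt}}-1\Big|\ge c\,r_n\Big)\ge c .$$
*This remains true if $X$ is known to be uniform.*

**Theorem 2** (Attainment) *Let $s\ge p+2$ and $\rho\in(0,2]$. For suitable $C_0$ and $c_0$, the selector of Sect. 3 satisfies*
$$\sup_{P\in\mathcal P}\mathrm E\Big(\frac{\hat h}{h_{\rm opt}}-1\Big)^2\lesssim r_n^2 .$$

The proofs are in Sects. A.1 and A.2. Comparing the three terms of $r_n$ gives the following criterion.

**Corollary 1** *Under the conditions of Theorem 1, a selector with relative error $O_P(n^{-1/2})$ uniformly over $\mathcal P$ exists if and only if $s\ge2p+9/4$ and*
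$$\omega=\frac12\qquad\text{or}\qquad\rho\ge1+\frac1{2s}.$$

**Example 1** (*Local linear fitting.*) Take $p=1$, $s=5$ and a bounded conditional density. The minimax relative error is of order $n^{-1/2}$ for the mean. At every other level it is of order $n^{-5/11}(\log n)^{-6/11}$.

**Remark 1** The third term arises already in the transformation model
$$S(Y)=\mu(X)+\epsilon,\qquad \epsilon\sim\mathcal N(0,1),\tag{3}$$
with $\epsilon$ independent of $X$ and $S$ a *known* smooth increasing function, which depends on $n$. In our example $x\mapsto F(y|x)$ has bounded Hölder norm of order $s$, uniformly in $y$. So the lower bound persists when the whole conditional distribution is as smooth in $x$ as the expectile curve.

**Remark 2** With $u=h/h_{\rm opt}$,
$$\frac{\mathrm{AMISE}(h)}{\mathrm{AMISE}(h_{\rm opt})}=\frac{(2j+1)u^{2(q-j)}+2(q-j)u^{-(2j+1)}}{2p+3}.$$
This function has a unique, nondegenerate minimum at $u=1$, and $\hat h/h_{\rm opt}$ stays in a compact subset of $(0,\infty)$. Under the conditions of Theorem 1, the minimax expected relative excess in AMISE therefore has exact order $r_n^2$.

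## 5 Further discussion and conclusion

Construction (2) also identifies the logarithmic factor in the regression version of the problem of Lepski et al. (1999), for $s>1$.

**Proposition 1** *Let $Y=\mu(X)+\epsilon$, with $X$ uniform on $[0,1]$ and $\epsilon$ an independent standard normal variable. For $s>1$, the minimax root mean square error for estimating $\int|\mu|$ over $\{\|\mu\|_s\le M\}$ has exact order $a/\log n$.*

The proof is in Sect. A.4.

For expectile regression, the results show that more smoothness of the curve never suffices, by itself, for uniform root-$n$ bandwidth selection at $\omega\ne1/2$. One also needs Hölder continuity of order $1/(2s)$ of the conditional density in the response.

The statements concern worst-case behaviour, and the target is (1) rather than the minimizer of the exact finite-sample risk. The selector uses $s$, $\rho$ and $M$. Its purpose is to show that Theorem 1 is sharp, and we make no claim about its small-sample performance.

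## Appendix

We use the following standard facts about $[-1,1]$; see DeVore and Lorentz (1993) for (F1) and (F2), and Lepski et al. (1999) for (F3).

- **(F1)** The integral operator $\mathcal V$ has supremum norm at most 3 and reproduces polynomials of degree at most $\nu/2$. By Jackson's theorem, $\|\mathcal Vu-u\|_\infty$ is at most a constant times $\nu^{-\rho}$ times the Hölder seminorm of order $\rho$ of $u$.
- **(F2)** If $Q(t)=\sum_{m\le\nu}b_mt^m$ and $\|Q\|_\infty\le1$, then $\sum|b_m|\lesssim3^\nu$, and $|Q'|\le2\nu$ on $[-1/2,1/2]$.
- **(F3)** Suppose a continuous function $u$ has uniform distance $E$ from the polynomials of degree at most $\nu$. Then there are probability measures $\pi^\pm$ on $[-1,1]$ with equal moments up to order $\nu$ and $\int u\,\mathrm d(\pi^+-\pi^-)=2E$.

### A.1 Proof of Theorem 1

We use the method of two fuzzy hypotheses (Tsybakov 2009, Chapter 2). Suppose that, under two priors on $\mathcal P$, $\log(I/J)$ lies with probability tending to one in two respective sets at distance $\eta_n\le1$. Suppose also that the total variation distance between the two mixtures stays bounded away from one. A selector with relative error below a small multiple of $\eta_n$ would tell the priors apart. Hence the conclusion holds with $\eta_n$ in place of $r_n$. It suffices to treat the three terms of $r_n$ separately.

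Take $X$ uniform. Choose disjoint closed intervals $\mathcal I_0,\mathcal I_1$ on which $k>0$. Choose a smooth $\mu_0\ge0$, supported in $\mathcal I_0$, with $\int k(\mu_0^{(q)})^2=1$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, supported in $(0,1)$ and equal to one on $[1/3,2/3]$.

For a length $\lambda$, place $\asymp1/\lambda$ disjoint cells of that length in $\mathcal I_1$. Let $\zeta_i$ be $\zeta$ rescaled to cell $i$, and put $N_i=\sum_{u\le n}\zeta_i^2(X_u)$. For $\lambda\in\{H,\ell\}$, Bernstein's inequality gives $\max_iN_i\le2n\lambda$ with probability tending to one.

**The two classical terms.** Let $Y=\mu(X)+\epsilon$ with standard normal $\epsilon$. Then $I$ does not depend on $\mu$, and $J=\int k(\mu^{(q)})^2$. The functions $\mu$ used here give members of $\mathcal P$ when $M$ is large.

The choices $\mu_0$ and $(1+n^{-1/2})\mu_0$ give samples with bounded Kullback–Leibler divergence. This proves the bound $n^{-1/2}$.

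Next take $\lambda=H$, and compare $\mu_0$ with $\mu_0+H^s\sum_i\theta_i\zeta_i$ for independent random signs $\theta_i$. The values of $J$ differ by an amount of order $H^{2(s-q)}$. Given a design with $\max N_i\le2nH$, the second moment of the likelihood ratio is
$$\prod_i\cosh(H^{2s}N_i)\le\exp(2n^2H^{4s+1})=\exp(2).$$
This proves the bound $H^{2(s-q)}$, which is the second term.

**The third term.** Let $\omega\ne1/2$. In this proof set $\nu=\lceil15\log n\rceil$ and $\delta=\eta a/\nu$, where the constant $\eta>0$ is chosen in Step 3. We may assume $H^{2(s-q)}\le\delta^\rho$, since otherwise the previous bound suffices.

Let $b$ be smooth and nondecreasing, with $b=0$ on $(-\infty,0]$ and $b=1$ on $[1,\infty)$. Use model (3) with
$$S(y)=y+\delta^\rho b(y/\delta),\qquad\text{so that}\qquad F(y|x)=\Phi(S(y)-\mu(x)).$$
Here $\Phi$ and $\phi$ are the standard normal distribution function and density.

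*Step 1: the expectile as a function of $\mu$.* Let $T(z)$ be the $\omega$th expectile of $S^{-1}(z+\epsilon)$, and let $t_0$ be that of $\epsilon$. Since $|S^{-1}(y)-y|\le\delta^\rho$, we have $|T(z)-z-t_0|\le\delta^\rho$. Differentiating the equation
$$\omega\int_{T}^\infty\{1-\Phi(S(y)-z)\}\,\mathrm dy=(1-\omega)\int_{-\infty}^{T}\Phi(S(y)-z)\,\mathrm dy$$
gives $T'(z)=1-B(T(z),z)$, where
$$B(t,z)=\frac{\int|\omega-\mathbb 1\{y\le t\}|\,\phi(S(y)-z)\{S'(y)-1\}\,\mathrm dy}{\omega+(1-2\omega)\Phi(S(t)-z)}.$$
The function $S'-1=\delta^{\rho-1}b'(\cdot/\delta)$ is supported in $[0,\delta]$. So the partial derivatives of $B$ of total order $i$ are $O(\delta^{\rho-i})$ everywhere, and $O(\delta^\rho)$ on $\{t>\delta\}$. By induction, for $i\ge1$,
$$\frac{\mathrm d^i}{\mathrm dz^i}\{T(z)-z\}=\begin{cases}O(\delta^{1+\rho-i})&\text{for all }z,\\ O(\delta^\rho)&\text{if }T(z)>\delta.\end{cases}\tag{A.1}$$

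Define $z^*$ by $T(z^*)=0$. With cells of length $\ell$, put
$$\mu_\theta=z^*+a+\mu_0+a\sum_i(\theta_i-1)\zeta_i,\qquad\theta_i\in[-1,1].$$
The expectile curve is $\tau_\theta=T\circ\mu_\theta$.

Outside the cells, $\tau_\theta$ does not depend on $\theta$ and is at least $a/2>\delta$. Its derivatives there equal those of $\mu_0$ up to $O(\delta^\rho)$. On the cells, $\mu_\theta^{(i)}=O(a\ell^{-i})$. The chain rule and (A.1) give there, for $1\le i\le\lceil s\rceil$,
$$\tau_\theta^{(i)}=\mu_\theta^{(i)}+O\big(a\ell^{-i}\,\delta^\rho(a/\delta)^{i-1}\big).\tag{A.2}$$
Since $a/\delta\asymp\log n$, the remainder is $o(a\ell^{-i})$. As $a\asymp\ell^s$, the norm $\|\tau_\theta\|_s$ is bounded and $J=1+o(1)$. This verifies (B2).

Assumption (B3) holds because $\mu_\theta$ is bounded and Lipschitz and $|S^{-1}(y)-y|\le1$. Assumption (B4) holds because $\|\delta^\rho b(\cdot/\delta)\|_\rho$ is bounded. Thus all these distributions belong to $\mathcal P$ for large $M$ and $n$.

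*Step 2: expansions of $I$ and $J$.* On the cells, $z=\mu_\theta(x)$ satisfies $|z-z^*|\le a$. By (A.1), $T(z)-z=-z^*+O(a\delta^\rho)$, and $-z^*\to t_0$. The conditional distribution function of $Y-T(z)$ is
$$y\mapsto\Phi\Big(y+T(z)-z+\delta^\rho b\Big(\frac{y+T(z)}\delta\Big)\Big).$$
Because $a\delta^{\rho-1}\to0$, its value at $y=0$ is
$$\alpha=\Phi(-z^*)+\phi(t_0)\,\delta^\rho\, b\Big(\frac{z-z^*}\delta\Big)+o(\delta^\rho).$$
The term containing $b$ varies with $z$ only for $|y|\le2a$. Integrating the distribution function against $(L^2)'$ therefore shows that $V$ is constant on the cells up to $O(a\delta^\rho)$. Hence, uniformly in $\theta$,
$$I=I^*+c_\omega\delta^\rho\sum_i\Lambda_i(\theta_i)+o(\delta^\rho),\tag{A.3}$$
where $I^*\asymp 1$ does not depend on $\theta$, and
$$\Lambda_i(t)=\int_{\text{cell }i}k\; b\Big(\frac{a\{1+(t-1)\zeta_i\}}\delta\Big),\qquad c_\omega=\frac{2(2\omega-1)\phi(t_0)\,\mathrm EL^2(\epsilon-t_0)}{\{\omega+(1-2\omega)\Phi(t_0)\}^3}\ne0 .$$
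Similarly, (A.2) gives
$$J=J^*+\sum_i\kappa_i(\theta_i-1)^2+o(\delta^\rho),\qquad0\le\kappa_i\lesssim\ell^{2(s-q)+1},\tag{A.4}$$
with $J^*$ and $\kappa_i$ free of $\theta$.

*Step 3: the priors.* We have $0\le\Lambda_i\le C\ell$. The integrand of $\Lambda_i$ is nondecreasing in $t$, so the middle third of the cell gives $\Lambda_i(\delta/a)-\Lambda_i(0)\ge c\ell$. The constants $c\le C$ do not depend on $\eta$.

Suppose a polynomial $Q$ of degree at most $\nu$ is within $c\ell/4$ of $\Lambda_i$. By (F2),
$$c\ell/2\le Q(\delta/a)-Q(0)\le4C\ell\,\nu\delta/a=4C\eta\ell .$$
Fix $\eta<c/(8C)$, which makes this impossible. Then (F3) supplies priors $\pi_i^\pm$ with equal moments up to order $\nu$ and $\int\Lambda_i\,\mathrm d(\pi_i^+-\pi_i^-)\ge c\ell/2$.

Use the two product priors. The means of $\sum_i\Lambda_i(\theta_i)$ differ by at least a positive constant, and its variances are $O(\ell)$. The sum in (A.4) has the same mean under both priors. Its standard deviation is
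$$O(\ell^{2(s-q)+1/2})=o(H^{2(s-q)})=o(\delta^\rho),$$
because $\{4(s-q)+1\}/(4s+2)>4(s-q)/(4s+1)$. So $\log(I/J)$ concentrates within $o(\delta^\rho)$ of two values whose distance is of order $\delta^\rho$.

*Step 4: the mixtures are indistinguishable.* Since $S$ is known, the data are equivalent to a Gaussian regression sample with mean $\mu_\theta$. Given the design, the cells are independent. A sufficient statistic for $\theta_i$ has law $\mathcal N(a\sqrt{N_i}\,\theta_i,1)$, and $\max_i a^2N_i\le2\log n$ with probability tending to one.

Expand the two mixture densities of this statistic in Hermite polynomials. The terms up to order $\nu$ agree. By the Cauchy–Schwarz inequality, the $L_1$ distance between the densities is at most
$$2\Big\{\sum_{m>\nu}\frac{(2\log n)^m}{m!}\Big\}^{1/2}\lesssim\exp(-\nu/2)\le n^{-7}.$$
Summing over the cells shows that the total variation distance tends to zero. Since $\delta\asymp a/\log n$, the proof is complete. □

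### A.2 Proof of Theorem 2

We use the two lemmas of Sect. A.3. Put
$$e=n^{-1/3}\log n+|1-2\omega|\,a^{\rho\wedge1}.$$
Then $a\lesssim e$ and $e^2\lesssim r_n$. The event in Lemma 1 fails with probability $O(1/n)$, and $\hat h/h_{\rm opt}$ is bounded. We may therefore condition on a first subsample for which it holds. It suffices to bound the conditional root mean square errors of $\hat I$ and $\hat J$ by a multiple of $r_n$.

Let $D(x)=f_X(x)\mathrm E[Z|X=x]$. From
$$\mathrm E[L(Y-\tilde\tau(x))|X=x]=\int_{\tilde\tau(x)}^{\tau(x)}\{\omega+(1-2\omega)F(t|x)\}\,\mathrm dt$$
and Lemma 1 we obtain
$$\|\Delta\|_s\le2M,\qquad\|\Delta\|_\infty\lesssim a,\qquad\|D-\Delta\|_\infty\lesssim ae,\qquad\mathrm E[Z^2|X]\lesssim1 .\tag{A.5}$$

**The estimator $\hat\psi$.** Write $t(x)=\Delta(x)/A$, $F_x(t)=F(\tilde\tau(x)+At|x)$ and $\bar c_m(x)=\mathrm E[c_m(W)|X=x]$. Then $\alpha(x)=F_x(t(x))$, and the $\bar c_m(x)$ are the coefficients of $\mathcal VF_x$. By (B4) and (F1),
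$$\Big|\sum_m\bar c_m(x)t(x)^m-\alpha(x)\Big|\lesssim(A/\nu)^\rho .$$
On $[-1,1]$, the function $F_x$ is within $O(A^\rho)$ of an affine function with slope $O(A)$. The operator $\mathcal V$ reproduces that affine function, so (F2) gives
$$|\bar c_1|\lesssim A+3^\nu A^\rho,\qquad\sum_{m\ge2}|\bar c_m|\lesssim3^\nu A^\rho .\tag{A.6}$$

Given also the second subsample, $\hat\psi$ has mean $\bar\psi=\sum_m\int w_2f_X\bar c_m\hat T_m$. Lemma 2 and (A.6) yield
$$|\mathrm E\bar\psi-\psi|\lesssim(A/\nu)^\rho+A^\rho\{(3/4)^\nu+C^\nu e\}+Ae,$$
$$\mathrm{Var}(\bar\psi)\lesssim n^{-1}+C^\nu A^{2\rho}\ell .$$

For the remaining variance, note that $|c_0(W)|\le3$. Moreover $c_m(W)=0$ for all $m\ge1$ unless $|W|\le1$, and this event has conditional probability $O(A^{\rho\wedge1})$ given $X$. Thus
$$\mathrm E(\hat\psi-\bar\psi)^2\lesssim n^{-1}\big\{1+C^\nu A^{(\rho\wedge1)-(\rho-1)_+/s}\big\}.$$
The exponent of $A$ here is positive. Each of $e$, $\ell$ and $A$ decays polynomially in $n$, and $C$ does not depend on $c_0$. Choosing $c_0$ small gives
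$$\{\mathrm E(\hat\psi-\psi)^2\}^{1/2}\lesssim(a/\log n)^\rho+n^{-1/2}+e^2.\tag{A.7}$$

**The estimator $\hat I$.** A Taylor expansion about $(\tilde V,\tilde G)$ gives
$$I=2\int k\tilde V/\tilde G^2+\int w_1V-\int w_2G+O(e^2).$$
Here $\int w_2G=\omega\mathrm Ew_2(X)+(1-2\omega)\psi$. Since $(L^2)'$ is Lipschitz, with $U$ as in Lemma 1,
$$\begin{aligned}\int w_1V&=\mathrm E[w_1(X)L^2(Y-\tilde\tau(X))]-\int w_1U\Delta+O(a^2)\\&=\mathrm E\big[w_1(X)\{L^2(Y-\tilde\tau(X))-\tilde U(X)Z\}\big]+O(e^2).\end{aligned}$$
The average in Step 2 of the selector has variance $O(1/n)$. Together with (A.7), which is not needed when $\omega=1/2$, this proves $\mathrm E(\hat I-I)^2\lesssim r_n^2$.

**The estimator $\hat J$.** On the support of $k$, the common mean of $\hat g_2$ and $\hat g_3$ is $\bar g=\tau^{(q)}+E_1+E_2$, where
$$E_1=\chi_H*\Delta^{(q)}-\Delta^{(q)}=O(H^{s-q}),\qquad E_2=\chi_H^{(q)}*(D-\Delta)=O(aeH^{-q}).$$
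Since $s\ge q+1$, we have $aH^{-q}\to0$. Hence $E_2=O(e)$.

Put $u=k\tau^{(q)}$, which has bounded Hölder norm of order $s-q$. The form of the twicing kernel gives
$$\int uE_1=-\int(u-\chi_{0,H}*u)(\Delta^{(q)}-\chi_{0,H}*\Delta^{(q)})=O(H^{2(s-q)}).$$
Also $\|\chi_H^{(q)}*u\|_\infty\lesssim1+H^{s-2q}$, so $|\int uE_2|\lesssim ae+eH^{s-q}$. As $\mathrm E\hat J=\int k\bar g^2$, the bias of $\hat J$ is $O(H^{2(s-q)}+e^2)$.

The centred estimator consists of two linear terms and one bilinear term. Using $n^{-1/2}\le H^s$, each linear term has standard deviation at most a constant times
$$n^{-1/2}\|\chi_H^{(q)}*(k\bar g)\|_\infty\lesssim n^{-1/2}(1+H^{s-2q}+eH^{-q})\lesssim n^{-1/2}+H^{2(s-q)}+e^2 .$$
The bilinear term has kernel $\int k(x)\chi_H^{(q)}(x-x_1)\chi_H^{(q)}(x-x_2)\,\mathrm dx$. This is $O(H^{-2q-1})$ and vanishes unless $|x_1-x_2|\lesssim H$. Its variance is therefore $O(n^{-2}H^{-4q-1})=O(H^{4(s-q)})$. Thus $\mathrm E(\hat J-J)^2\lesssim r_n^2$. □

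### A.3 Two auxiliary lemmas

**Lemma 1** *Let $U(x)=f_X(x)\mathrm E[(L^2)'(Y-\tau(x))|X=x]$. Uniformly over $\mathcal P$, with probability $1-O(1/n)$,*
$$\|\tilde\tau-\tau\|_\infty\lesssim a,\qquad\|\tilde V-V\|_\infty+\|\tilde U-U\|_\infty+\|\tilde G-G\|_\infty\lesssim e .$$

*Proof* On each interval of length $\ell$, use the monomials rescaled to that interval, and divide the criterion by $n'\ell$. By Bernstein's inequality, the following hold on all intervals with probability $1-O(1/n)$:

- the normalized Gram matrix has eigenvalues bounded away from zero and infinity;
- the normalized sums of $L(Y_i-\tau(X_i))$ times each monomial are $O(\{\log n/(n\ell)\}^{1/2})=O(a)$.

The slopes of $L$ lie between $\min(\omega,1-\omega)$ and 1. Hence the criterion is uniformly strongly convex, and its gradient at the Taylor polynomial of $\tau$ is $O(a+\ell^s)=O(a)$. So the fit is within $O(a)$ of $\tau$, and the same follows for $\tilde\tau$.

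In the definitions of $\tilde V,\tilde U,\tilde G$, replace $\tilde\tau(x)$ by a fixed $t\in[-M,M]$. By (B1), (B3) and Bernstein's inequality, each average is within $O(n^{-1/3}\log n)$ of its population counterpart at $(x,t)$. With probability $1-O(1/n)$ this holds for all $x$ and all $t$ in a grid of polynomial size.

The bound extends to all $t$. For the first two averages, use their Lipschitz continuity in $t$. For the third, use monotonicity and (B4). Now put $t=\tilde\tau(x)$. Changing this to $\tau(x)$ in the population quantities costs $O(a+|1-2\omega|a^{\rho\wedge1})$. □

**Lemma 2** *Let $s>1$, let $f_X$ be bounded, and assume (A.5) with $e\to0$. For $C_0$ large enough, $t=\Delta/A$ satisfies $|t|\le1/2$. For $2\le m\le\nu\le\log n$, all $x$ and all bounded $u$,*
$$|\mathrm E\hat T_m(x)-t(x)^m|\le4^{-\nu}+C^\nu e,\qquad\mathrm E\hat T_m(x)^2\le C^\nu,\qquad\mathrm{Var}\int u\hat T_m\le C^\nu\ell\|u\|_\infty^2 .$$
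*Moreover,*
$$|\mathrm E\hat T_1(x)-t(x)|\lesssim4^{-\nu}A^{(\rho-1)_+}+e,\qquad\mathrm E\hat T_1(x)^2\lesssim4^\nu A^{-(\rho-1)_+/s},\qquad\mathrm{Var}\int u\hat T_1\lesssim\frac{\|u\|_\infty^2}{nA^2}.$$

*Proof* The kernels of $\Pi_d$ and $P_d$ are $O(2^d/\ell)$. They vanish unless both arguments lie in a common interval of length $O(2^{-d}\ell)$ inside one interval of the coarsest partition.

Polynomial approximation gives $\|P_d\Delta\|_\infty\lesssim a2^{-ds}$. Put $t_d=P_d\Delta/A$. Since $s>1$, we can choose $C_0$ so that
$$t=\sum_{d\ge0}t_d,\qquad\sum_{d\ge0}2^d\|t_d\|_\infty\le\tfrac12 .$$
It follows that
$$\sum_{d_1+\dots+d_m>2\nu}\ \prod_{u=1}^m|t_{d_u}|\le2^{-2\nu}\Big(\sum_d2^d|t_d|\Big)^m\le4^{-\nu}.$$

Let $n''=\lfloor n'/\nu\rfloor$ be the block size. The mean of $\hat t_d^{(u)}$ is $P_dD/A=t_d+O(e)$, which is at most one in absolute value for large $n$. Its variance is $O(2^d/(n''\ell A^2))=O(2^d)$.

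The sum (2) has $\binom{2\nu+m}m\le8^\nu$ terms. Each is a product of independent factors, so its mean is within $O(me)$ of $\prod_u t_{d_u}$ and its second moment is at most $C^m2^{2\nu}$. This proves the first two bounds.

If $x$ and $x'$ lie in different intervals of the coarsest partition, no observation contributes to both. Therefore
$$\mathrm E[\hat T_m(x)\hat T_m(x')]=(1-1/n'')^m\,\mathrm E\hat T_m(x)\,\mathrm E\hat T_m(x').$$
The covariance is at most $C^\nu m/n''\lesssim C^\nu\ell$ in absolute value. The other pairs $(x,x')$ form a set of measure $\ell$, which gives the third bound.

For $m=1$, use $\|\Pi_{d^*}\Delta-\Delta\|_\infty\lesssim a2^{-sd^*}$, $\mathrm{Var}\,\hat T_1(x)\lesssim2^{d^*}$ and $\int u\hat T_1=\mathbb P_2[(\Pi_{d^*}u)(X)Z]/A$. □

### A.4 Proof of Proposition 1

For the upper bound, construct $\tilde\mu$ as in Sect. 3.1 with $\omega=1/2$. The first part of the proof of Lemma 1 applies for every $s$. Put $Z=Y-\tilde\mu(X)$, so that $D=\Delta$, and take $\rho=1$.

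Let $b_m(x)$ be the coefficients of $\mathcal V$ applied to $t\mapsto|\tilde\mu(x)+At|$. Estimate $\int|\mu|$ by $\sum_m\int b_m\hat T_m$, truncated to $[0,M]$. By (F2), $\sum_{m\ge1}|b_m|\lesssim3^\nu A$. By (F1) and Lemma 2 with $e=0$, the root mean square error is at most a constant times
$$A/\nu+A(3/4)^\nu+C^\nu A\sqrt\ell+n^{-1/2}\lesssim a/\log n,$$
provided $c_0$ is small.

For the lower bound, take $\mu=ca\sum_i\theta_i\zeta_i$, with cells of length $\ell$ and $c\le1$ small enough that $\|\mu\|_s\le M$. Let $\nu=\lceil15\log n\rceil$. By Bernstein's classical theorem, $|t|$ has distance $\asymp1/\nu$ from the polynomials of degree at most $\nu$ on $[-1,1]$.

Under the product priors given by (F3), the means of $\int|\mu|$ differ by an amount of order $a/\nu$. The standard deviations are $O(a\sqrt\ell)=o(a/\nu)$. By Step 4 of Sect. A.1, the two mixtures are asymptotically indistinguishable. □

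## References

Adam, C., Gijbels, I. (2022). Local polynomial expectile regression. *Annals of the Institute of Statistical Mathematics, 74*, 341–378.

Bickel, P. J., Ritov, Y. (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā A, 50*, 381–393.

Cai, T. T., Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics, 39*, 1012–1041.

DeVore, R. A., Lorentz, G. G. (1993). *Constructive approximation*. Berlin: Springer.

Donoho, D. L., Nussbaum, M. (1990). Minimax quadratic estimation of a quadratic functional. *Journal of Complexity, 6*, 290–323.

Fan, J., Marron, J. S. (1992). Best possible constant for bandwidth selection. *The Annals of Statistics, 20*, 2057–2070.

Hall, P., Marron, J. S. (1991). Lower bounds for bandwidth selection in density estimation. *Probability Theory and Related Fields, 90*, 149–173.

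Han, Y., Jiao, J., Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probability Theory and Related Fields, 177*, 1243–1294.

Härdle, W., Hall, P., Marron, J. S. (1992). Regression smoothing parameters that are not far from their optimum. *Journal of the American Statistical Association, 87*, 227–233.

Koltchinskii, V., Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields, 113*, 221–253.

Neumann, M. H. (1995). Automatic bandwidth choice and confidence intervals in nonparametric regression. *The Annals of Statistics, 23*, 1937–1959.

Newey, W. K., Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica, 55*, 819–847.

Newey, W. K., Hsieh, F., Robins, J. M. (2004). Twicing kernels and a small bias property of semiparametric estimators. *Econometrica, 72*, 947–962.

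Robins, J., Li, L., Tchetgen, E., van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and statistics: Essays in honor of David A. Freedman* (pp. 335–421). Institute of Mathematical Statistics.

Schnabel, S., Eilers, P. (2009). Optimal expectile smoothing. *Computational Statistics & Data Analysis, 53*, 4168–4177.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. New York: Springer.

Yao, Q., Tong, H. (1996). Asymmetric least squares regression estimation: A nonparametric approach. *Journal of Nonparametric Statistics, 6*, 273–292.
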